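# Effective copositivity cuts for the clique number are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Frommlet and Locatelli tighten the bound θ′ on the clique number ω by cuts derived from graphs of small clique number, and ask for heuristics that find effective cuts in large graphs. We show that, unless P = NP, every polynomial-time heuristic fails in the worst case. For some constant $c>0$, it is NP-hard to distinguish the following two kinds of graphs of order $n$ with $\theta'\ge n^c\omega$. In the first, at most $n$ triangle-free cuts reduce θ′ exactly to ω. In the second, all cuts from graphs of clique number at most $n^c$ together leave a bound of at least $(1-n^{-c})\theta'$. This holds even if a maximum clique and an optimal solution of the semidefinite program are supplied.

**Keywords:** Maximum Clique Problem, Semidefinite Programming, Copositivity Cuts, Hardness of Approximation.

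## 1 Introduction

Let $G$ be a loopless undirected graph of order $n$ with clique number $\omega(G)$. The bound $\theta'(G)$ of McEliece, Rodemich, Rumsey and Schrijver is the value of a semidefinite program (SDP). Bomze, Frommlet and Locatelli [7] strengthen it by *copositivity cuts*, which are linear inequalities obtained from auxiliary graphs of known clique number. They prove that cuts from triangle-free graphs can close arbitrarily large gaps between θ′ and ω. In their experiments, however, the gain shrinks as the graphs grow. They leave open the design of heuristics for large graphs, and suggest using more cuts, auxiliary graphs of larger clique number, or cosums of auxiliary graphs.

We show that none of these remedies works in the worst case. Unless P = NP, every polynomial-time procedure that generates cuts from graphs of clique number at most $n^c$, or from their cosums, makes almost no progress on some graphs where triangle-free cuts would close a gap of a factor $n^c$. The clique number of these graphs is known, so the difficulty lies entirely in finding the cuts.

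Section 2 recalls the cuts and states the result, and Section 3 compares it with earlier work. Section 4 encodes graph colouring in a weighted Turán problem, which handles cuts using all vertices. Section 5 passes to cuts on arbitrary vertex subsets and completes the proof.

We write $I$ for the identity matrix, $E$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $A_G$ for the adjacency matrix of $G$. The Frobenius, entrywise and Kronecker products are $\bullet$, $\circ$ and $\otimes$. Norms are Euclidean for vectors and spectral for matrices, and $[q]=\{1,\dots,q\}$. A *list* may have repeated entries. A *weighting* of a graph is a symmetric nonnegative matrix with row sums 1 that is supported on the edges.

## 2 Copositivity cuts and the cost of finding them

### 2.1 SDP bounds and cuts

We use the formulation

$$\theta'(G)=\max\{E\bullet X:\ (E-A_G)\bullet X=1,\ X\succeq O,\ X\ge O\}.\tag{1}$$

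The value does not change if $X$ is required to vanish on pairs of distinct nonadjacent vertices [7, (4)]. It is at most the chromatic number of $G$.

Let $k\ge2$, and let $H$ be a $K_{k+1}$-free graph on the vertex set of $G$. By the Motzkin–Straus theorem [17], the matrix

$$C_{H,k}=(k-1)E-kA_H$$

is copositive. Its entries are $-1$ on the edges of $H$ and $k-1$ elsewhere. A *cut of order $k$* is an inequality

$$a^\top(C_{H,k}\circ X)\,a\ \ge\ 0,\qquad\text{where } a\in\mathbb R^n_+ .\tag{2}$$

The cuts of [7, (10)–(11)] are those with $a\in\{0,1\}^n$. Allowing all $a\ge0$ only strengthens our result. We call a cut *spanning* if $a=\mathbf 1$, and *triangle-free* if $k=2$. Let $\theta_k(G)$ be the value of (1) after all cuts of order at most $k$ have been added. Then $\omega(G)\le\theta_k(G)\le\theta'(G)$.

### 2.2 The main result

**Theorem 2.1** *There is a constant $c>0$ for which the following problem is NP-hard. The input is a graph $G$ of order $n$ with $\theta'(G)\ge n^c\omega(G)$, a maximum clique, a rational optimal solution $X^\star$ of (1), and a rational feasible solution $\tilde X$ of (1) with value at least $(1-n^{-c})\theta'(G)$. The task is to distinguish between two cases.*

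*(A) Adding at most $n$ spanning cuts from triangle-free subgraphs of $G$ reduces the value of (1) to $\omega(G)$.*

*(B) The matrix $\tilde X$ satisfies every cut of order at most $n^c$. In particular, $\theta_k(G)\ge(1-n^{-c})\theta'(G)$ for $2\le k\le n^c$.*

The reduction is deterministic, and its instances satisfy $n^c>2$. For each fixed $k\ge 2$ it is therefore NP-hard to approximate $\theta_k$ within a factor $n^c/2$. It is also NP-hard to decide whether a feasible solution of (1) violates a cut of order at most $k$.

By a *cut generator* we mean a polynomial-time algorithm that, on every input, returns a list of rational cuts of order at most $n^c$. It may use all the data in Theorem 2.1, and it may proceed in rounds and solve intermediate relaxations.

**Corollary 2.2** *Suppose P ≠ NP. For every cut generator there are infinitely many instances of type (A) on which its cuts leave a bound of at least $(1-n^{-c})\theta'(G)$.*

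**Proof.** In case (B), $\tilde X$ satisfies all generated cuts. If the assertion failed, $\tilde X$ would violate a generated cut on all but finitely many instances of type (A). Testing $\tilde X$ against the output would then distinguish the two cases in polynomial time. □

The cosum cuts suggested in [7, Section 7] do not help, whatever their total order. Let $H$ be the cosum (complete join) of $K_{k_i+1}$-free graphs $H_i$, and let $k=\sum k_i$. Write $a=\sum a_i$ with $a_i$ supported on the vertices of $H_i$. If $X\succeq O$ satisfies the cuts of the $H_i$, then

$$a^\top((E-A_H)\circ X)a\ \ge\ \sum_i\frac{a_i^\top Xa_i}{k_i}\ \ge\ \frac1k\Big(\sum_i\sqrt{a_i^\top Xa_i}\Big)^2\ \ge\ \frac{a^\top Xa}{k}.$$

This is the cut of $H$.

## 3 Comparison with earlier results

Dickinson and Gijben [14] proved that membership in the completely positive cone is NP-hard. Their result concerns all copositive inequalities at once. Some special matrices can be separated explicitly from that cone, for instance those whose support graph is triangle-free [6]. Busygin and Pasechnik [8] obtained a complexity barrier to improving Lovász' bound. It rests on the difficulty of determining the clique number, which is given in our instances.

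Closest to the separation problem of [7] is Yannakakis' theorem that finding a largest triangle-free subgraph is NP-hard [20]. Separation asks whether such a subgraph can carry more than *half* the weight of a positive semidefinite matrix, and that theorem does not address this threshold. Nor does hardness of separation by itself say how much of the improvement in the bound is out of reach. We know of no earlier inapproximability result for $\theta_k$.

Spanning cuts of order $k$ are dominated by level $k-1$ of the de Klerk–Pasechnik hierarchy. This is shown for $k\le8$ in [7, Theorem 3.1], and the same argument applies to all $k$ since Baek and Vargas proved the de Klerk–Pasechnik conjecture [5]. In case (A) the first level, an SDP of polynomial size, is therefore exact. Thus the weaker bound $\theta_2$ is hard to approximate, and no cut generator can be guaranteed to approach what this SDP achieves.

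A polynomial gap is the most that case (A) permits, and the exponent cannot exceed $1/3$. Let $\theta^{\rm sp}(G)$ be the value of (1) with all spanning triangle-free cuts added.

**Proposition 3.1** *Every graph of order $n$ satisfies $\theta'(G)^3\le n\,\theta^{\rm sp}(G)^2$. Hence $\theta'(G)/\theta^{\rm sp}(G)\le(n/\omega(G))^{1/3}$, and this is sharp up to a constant factor.*

**Proof.** Take an optimal $X$ in (1) that vanishes on nonedges, and put $x_u=\sqrt{X_{uu}}$. Write $X=Z\circ xx^\top$, where $Z\succeq O$ is nonnegative, has unit diagonal and vanishes on nonedges. Since $\|x\|=1$, we have $\lambda_{\max}(Z)\ge\theta'(G)$. The matrix $X'=(Z\circ Z^2)/\operatorname{tr}Z^2$ is feasible for (1).

Let $C=C_{H,2}$ with $H$ triangle-free. At most two of $C_{uv},C_{vw},C_{wu}$ equal $-1$, so

$$C_{uv}+C_{vw}+C_{wu}\ \ge\ C_{uv}C_{vw}+C_{vw}C_{wu}+C_{wu}C_{uv}.$$

Multiplying by $Z_{uv}Z_{vw}Z_{wu}$ and summing gives $C\bullet(Z\circ Z^2)\ge\operatorname{tr}((C\circ Z)^2Z)\ge0$. So $X'$ satisfies all spanning triangle-free cuts. As $(\operatorname{tr}Z^2)^2\le n\operatorname{tr}Z^3$, its value is

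$$\operatorname{tr}Z^3/\operatorname{tr}Z^2\ \ge\ (\operatorname{tr}Z^3/n)^{1/2}\ \ge\ (\theta'(G)^3/n)^{1/2}.$$

For sharpness, take Alon's regular triangle-free graphs [1], which have order $N$, degree $\Theta(N^{2/3})$ and least eigenvalue $-O(N^{1/3})$. They satisfy $\theta'=\Omega(N^{1/3})$. Their strong product with $K_r$ has $\theta'=\Omega(rN^{1/3})$, and $\theta^{\rm sp}=\omega=2r$ by [7, Theorem 4.1]. □

## 4 A hard weighted Turán problem

We reduce from the following theorem of Petrank [18]. For some constant $\delta>0$, it is NP-hard to distinguish 3-colourable graphs $F$ from *far* graphs, in which every 3-colouring has at least a fraction $\delta$ of monochromatic edges. We may assume that $F$ has no isolated vertices. By taking disjoint copies, we may also assume that it is large.

We first convert $F$ into a list of linear forms over $\mathbb F_2$. We then build a graph whose nearly extremal clique-free subgraphs are governed by assignments to these forms.

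### 4.1 Linear forms with a polynomial gap

The next lemma combines three known devices: the linear encoding of labels in [4], randomized witnesses as in [15], and the Rozenman–Wigderson amplification of bias by expander walks (see [19]).

**Lemma 4.1** *There are rational constants $0<\varepsilon_0<\beta_0<1$ with the following property. From $F$ one can compute in polynomial time an integer $t=\Theta(\log|V(F)|)$ and a list $B$ of vectors in $\mathbb F_2^N$, with $N,|B|\le2^{O(t)}$, such that the following hold for $\beta=\beta_0^t$ and $\varepsilon=\varepsilon_0^t$.*

*(i) No three entries of $B$, distinct or not, sum to $0$. In particular, $0\notin B$.*

*(ii) If $F$ is 3-colourable, there is a random $x\in\mathbb F_2^N$ with $\mathbb E(-1)^{b\cdot x}\le-\beta$ for every $b\in B$.*

*(iii) If $F$ is far, then $|B|^{-1}\sum_{b\in B}(-1)^{b\cdot x}\ge-\varepsilon$ for every $x\in\mathbb F_2^N$.*

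**Proof.** Take $\delta$ rational. For an integer $r\ge7$ put

$$\eta=\frac1{6r},\qquad\beta_0=1-4\eta,\qquad\gamma=1-2\eta-4\delta\eta .$$

Fix $r$ so large that $\gamma^2<\beta_0$. Then fix a rational $\lambda>0$ with $\varepsilon_0:=(\gamma+\lambda/\gamma)^2<\beta_0$.

Orient the edges of $F$. Introduce variables $x_0$, $p_{v,i}$ and $z_{uv,i,j,l}$ over $\mathbb F_2$, where $v$ is a vertex, $uv$ is an edge, $i\ne j$ lie in $[3]$, and $l\in[r]$. Impose the equations

$$\sum_ip_{v,i}=x_0,\qquad\sum_{j,l}z_{uv,i,j,l}=p_{u,i},\qquad\sum_{i,l}z_{uv,i,j,l}=p_{v,j}.\tag{3}$$

Let $J$ index the $z$-variables, and put $t=\lceil\log_2|J|\rceil$. Take $t$ copies of (3) that share only $x_0$. By choosing a basis, identify their solution space with $\mathbb F_2^N$.

Construct a regular multigraph of constant degree on $J$ whose transition matrix is $W=E/|J|+W'$ with $\|W'\|\le\lambda$. A fixed power of an explicit expander will do [3, Section 21.3]. For each ordered pair of walks $(j_1,\dots,j_t)$ and $(j'_1,\dots,j'_t)$, put into $B$ the linear form

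$$x_0+\sum_{s=1}^t\big(z^{(s)}_{j_s}+z^{(s)}_{j'_s}\big),$$

where the superscript indicates the copy. The size bounds follow.

(i) Three forms involve at most six $z$-variables of each copy. In each copy choose an $l$ occurring in none of these. Set $x_0$, all $p_{v,i}$, and all $z_{uv,1,2,l},z_{uv,2,3,l},z_{uv,3,1,l}$ to 1, and all other variables to 0. This solves (3), and each of the three forms takes the value 1. Their sum is therefore nonzero.

(ii) Set $x_0=1$. Independently in each copy, permute the colours of a proper colouring at random and choose $l$ uniformly. Let $p$ and $z$ be the corresponding indicator variables. Each $z$-variable equals 1 with probability $\eta$, so $\mathbb E(-1)^{z_j+z_{j'}}\ge1-4\eta$ within each copy. Independence gives (ii).

(iii) Consider one copy with $x_0=1$. Of the $6r$ variables of an edge $uv$, an odd number equal 1. If this number is 1, then $p_u$ and $p_v$ are distinct unit vectors. The same holds if it is $6r-1$: each $z$-sum in (3) has $2r$ terms, so complementing the variables of the edge preserves (3). Since $F$ is far, the number lies between 3 and $6r-3$ for at least a fraction $\delta$ of the edges. Hence

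$$\Big|\frac1{|J|}\sum_{j\in J}(-1)^{z_j}\Big|\le(1-\delta)(1-2\eta)+\delta(1-6\eta)=\gamma.\tag{4}$$

The average in (iii) equals $(-1)^{x_0}\mu^2$, where

$$\mu=|J|^{-1}\,\mathbf 1^\top D_1WD_2\cdots WD_t\mathbf 1,\qquad D_s=\operatorname{Diag}\big((-1)^{z_j^{(s)}}\big)_{j\in J}.$$

We may therefore assume $x_0=1$. Expand each $W$ as $E/|J|+W'$. A term with $i$ factors $W'$ splits into a product at its factors $E/|J|$. At least $t-2i$ of the pieces contain a single $D_s$ and are bounded by (4). The other pieces contribute at most $\lambda^i$ together. Thus

$$|\mu|\le\sum_i\binom{t-1}{i}\lambda^i\gamma^{t-2i}\le(\gamma+\lambda/\gamma)^t,$$

and $\mu^2\le\varepsilon$. □

### 4.2 The graph $G_0$

Let $\Gamma\subseteq\mathbb F_2^N$ consist of $0$, the unit vectors, and all truncations $(b_1,\dots,b_i,0,\dots,0)$ with $b\in B$ and $i\le N$. Put $D=\Gamma+\Gamma$ and $D_3=D+D+D$.

We compute a quotient space $U$ of $\mathbb F_2^N$, with $|U|\le|D_3|$, in which no nonzero element of $D_3$ becomes zero. Start with $U=\mathbb F_2^N$. While $|U|>|D_3|$, factor out an element outside the image of $D_3$, which can be found among any $|D_3|+1$ elements. The quotient map is injective on $D$, so we regard $D$ also as a subset of $U$. By construction,

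$$\text{three elements of $D$ sum to $0$ in $U$ if and only if they do so in $\mathbb F_2^N$.}\tag{5}$$

For $d\in D$, the product $d\cdot x$ is always taken in $\mathbb F_2^N$.

Let $P$ be the least power of two with $P\ge\max\{1024,|U|,|B|,1/\varepsilon\}$, and set

$$q=P^9,\qquad m=q|U|,\qquad\kappa=5\varepsilon/q,\qquad y=2\lceil q/\beta\rceil .\tag{6}$$

The graph $G_0$ has vertex set $U\times[q]$, of size $m$. We call $U\times\{\alpha\}$ a *layer*. Vertices $(u,\alpha)$ and $(v,\alpha')$ are adjacent if

- $\alpha\ne\alpha'$ and $u+v\in D$, or
- $\alpha=\alpha'$ and $u+v\in B$.

For a list $L$ with entries in $\Gamma$, let $W_L(u,v)$ be the fraction of entries of $L$ equal to $u+v$. Define

$$Y=W_B^2+\varepsilon W_\Gamma^2+\varepsilon I,\qquad M=Y\otimes(E_q-I_q)+W_B\otimes I_q .$$

The matrix $M$ is supported on the edges of $G_0$. Its row sums equal $(q-1)(1+2\varepsilon)+1\ge q$. Dividing by this number gives a weighting $M_0$ of $G_0$.

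**Theorem 4.2** *The graph $G_0$ satisfies $\omega(G_0)\le2q$, and the following hold.*

*(a) If $F$ is 3-colourable, there is a random triangle-free spanning subgraph $H$ of $G_0$ such that $\mathbb E\,C_{H,2}$ is at most $-1/(y-1)$ on every edge of $G_0$.*

*(b) If $F$ is far, $2\le k\le P$, and $H$ is any $K_{k+1}$-free graph on $U\times[q]$, then $C_{H,k}\bullet M_0\ge-(k-1)\kappa m$.*

**Proof of the clique bound and of (a).** By Lemma 4.1(i) and (5), every layer is triangle-free. Hence $\omega(G_0)\le2q$.

For $x\in\mathbb F_2^N$ and $\psi:[q]\to\mathbb F_2$, let $H_{x,\psi}$ consist of the edges $(u,\alpha)(v,\alpha')$ of $G_0$ with

$$(u+v)\cdot x+\psi(\alpha)+\psi(\alpha')=1.$$

By (5), the left side sums to 0 around every triangle of $G_0$. So $H_{x,\psi}$ is triangle-free. The table gives the expected entries of $C_{H,2}$ under two distributions.

| Distribution | Edges inside a layer | Edges between layers |
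|---|---|---|
| $x$ as in Lemma 4.1(ii), $\psi$ uniform and independent | at most $-\beta$ | $0$ |
| $x=0$, $\psi$ uniform among maps with $q/2$ ones | $1$ | $-1/(q-1)$ |

Mix these distributions in the proportion $q/\beta:(q-1)$. Every edge then has expectation at most $-1/(q/\beta+q-1)\le-1/(y-1)$. □

### 4.3 Nearly extremal clique-free graphs

To prove (b), we show that a graph $H$ with $C_{H,k}\bullet M<0$ is locally almost complete $k$-partite. Its local partitions are related by permutations, and these give a representation of $\mathbb F_2^N$, to which Lemma 4.1(iii) applies. For $k=2$, the link between large triangle-free subgraphs and cocycles of the clique complex is discussed in [13, Section 6]. Coding problems were encoded in homology in [10].

For a $K_{k+1}$-free graph $H$ of order $\nu$ with $e(H)$ edges, define the *slack*

$$s(H)=\mathbf 1^\top C_{H,k}\mathbf 1=(k-1)\nu^2-2k\,e(H)\ \ge0 .$$

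**Lemma 4.3** *If $\nu\ge6k^2$ and $s(H)\le\nu^2/(24k)$, then one can delete at most $6k\,s(H)/\nu$ vertices to obtain a $k$-colourable graph $H'$ with $s(H')\le s(H)$.*

**Proof.** By the Andrásfai–Erdős–Sós theorem [2], a $K_{k+1}$-free graph of order $j$ that is not $k$-colourable has a vertex of degree at most $\frac{3k-4}{3k-1}j$. If $j\ge\nu/2$, deleting this vertex lowers the slack by at least

$$(k-1)(2j-1)-2k\,\frac{3k-4}{3k-1}\,j=\frac{2j}{3k-1}-(k-1)\ \ge\ \frac{\nu}{6k}.$$

The slack stays nonnegative, so at most $6k\,s(H)/\nu\le\nu/4$ such deletions occur. The process therefore ends in a $k$-colourable graph. □

Represent colour $i$ by $\xi_i=\sqrt k\,(e_i-\mathbf 1/k)\in\mathbb R^k$. Then $\xi_i^\top\xi_j$ is $k-1$ for $i=j$ and $-1$ otherwise. In a properly $k$-coloured graph $H'$, call an ordered pair of nonadjacent vertices with different colours a *defect*. An entry of $C_{H',k}$ exceeds the inner product of the two colour vectors by $k$ at a defect, and equals it elsewhere. So if $H'$ has order $\nu'$ and colour classes of sizes $\nu_i$, then

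$$s(H')=k\sum_{i=1}^k(\nu_i-\nu'/k)^2+k\cdot\#\{\text{defects}\}.\tag{7}$$

**Proof of Theorem 4.2(b).** Write $C=C_{H,k}$, and let $C_\alpha$ be its block on layer $\alpha$. It suffices to prove $C\bullet M\ge-5\varepsilon(k-1)m$, so assume $C\bullet M<0$. We have

$$C\bullet M=C\bullet(Y\otimes E_q)+\sum_\alpha C_\alpha\bullet(W_B-Y),\qquad|C_\alpha\bullet(W_B-Y)|\le4(k-1)|U|.\tag{8}$$

*Step 1: local colourings.* Consider the three lists $L=B,\Gamma,(0)$, with weights $\rho_L=1,\varepsilon,\varepsilon$ respectively. For $w\in U$, let $H_{w,L}$ be the graph on $[|L|]\times[q]$ in which $(j,\alpha)$ and $(j',\alpha')$ are adjacent exactly when $(w+L_j,\alpha)$ and $(w+L_{j'},\alpha')$ are adjacent in $H$. These $3|U|$ graphs are $K_{k+1}$-free, and

$$C\bullet(Y\otimes E_q)=\sum_L\frac{\rho_L}{|L|^2}\sum_{w\in U}s(H_{w,L}).\tag{9}$$

By (8), the left side is at most $4kq|U|$. Since $k$, $|U|$, $|L|$ and $1/\varepsilon$ are at most $P$, every slack in (9) is at most $4P^5q$.

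Each $H_{w,L}$ has at least $q=P^9$ vertices, so Lemma 4.3 applies and deletes at most $24P^6$ of them. Fix a proper $k$-colouring of what remains. By (7), at most $16P^6$ remaining vertices are the first member of $q/(4k^2)$ or more defects.

Call $\alpha\in[q]$ *bad* if, in some $H_{w,L}$, some vertex $(j,\alpha)$ is deleted or has that many defects. Otherwise call it *good*. The number of bad indices is at most

$$3P\cdot40P^6\le q/(8P).\tag{10}$$

*Step 2: the colourings are compatible.* The graph $H_{u,(0)}$ is the subgraph of $H$ induced on $\{u\}\times[q]$. Let $S_{u,i}$ be the set of its vertices $(u,\alpha)$ that have colour $i$ and good $\alpha$. By (7), its colour classes differ from their average size by at most $\sqrt{4P^5q}=2P^7\le q/(8k)$. Together with (10), this gives $|S_{u,i}|\ge q/(2k)$.

Any two vertices of $S_{u,i}$ have in their common neighbourhood a $K_{k-1}$ with one vertex in each other set $S_{u,i'}$. Indeed, when these vertices are chosen one at a time, defects exclude fewer than $k\cdot q/(4k^2)<q/(2k)$ candidates at each step. Consequently, every proper $k$-colouring of the subgraph induced on $\bigcup_iS_{u,i}$ makes the sets $S_{u,i}$ monochromatic, with distinct colours.

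Now fix $w$ and $L$. For each $j$, the vertices $(j,\alpha)$ of $H_{w,L}$ with good $\alpha$ form a copy of this subgraph for $u=w+L_j$. So there is a permutation matrix $\Phi_j$ such that the copy of $S_{u,i}$ has colour vector $\Phi_j\xi_i$.

Let $u=w+L_j$ and $v=w+L_{j'}$. The copies of $S_{u,i}$ and $S_{v,i'}$ have the same colour if and only if $H$ has no edge between these two sets. One direction holds because the colouring is proper. The other holds because a vertex with good index has fewer than $q/(4k^2)<|S_{v,i'}|$ defects.

For $u+v\in D$, define a $k\times k$ matrix $\pi_{uv}$ by setting $\pi_{uv}(i,i')=1$ if $H$ has no edge between $S_{u,i}$ and $S_{v,i'}$, and $0$ otherwise. This definition does not involve $w$ or $L$, and we have shown that

$$\pi_{uv}=\Phi_j^\top\Phi_{j'}\qquad\text{whenever } u=w+L_j,\ v=w+L_{j'}.\tag{11}$$

Every pair with $u+v\in D$ lies in some translate $w+\Gamma$. Hence $\pi_{uu}=I$ and $\pi_{vu}=\pi_{uv}^\top$. Moreover, $\pi_{uv}\pi_{vv'}=\pi_{uv'}$ whenever $u,v,v'$ lie in a common translate of $\Gamma$.

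*Step 3: commuting operators.* For $d\in D$ define a symmetric operator on functions $f:U\to\mathbb R^k$ by

$$(T_df)(u)=\pi_{u,u+d}\,f(u+d).$$

For $d,d'\in\Gamma$, the points $u$, $u+d$ and $u+d+d'$ all lie in $(u+d)+\Gamma$. Thus $T_dT_{d'}=T_{d+d'}$. The operators $T_d$ with $d\in\Gamma$ are therefore commuting symmetric involutions, and they have a common orthonormal eigenbasis.

On a vector of this basis, write the eigenvalue of $T_{e_i}$ as $(-1)^{x_i}$. Induction along the truncations of $b\in B$ shows that $T_b$ has eigenvalue $(-1)^{b\cdot x}$. Let $\bar T_L$ be the average of $T_d$ over $d\in L$. By Lemma 4.1(iii), the spectrum of $\bar T_B$ lies in $[-\varepsilon,1]$. Also $\|\bar T_\Gamma\|\le1$. It follows that

$$\bar T_B-\bar T_B^2-\varepsilon\bar T_\Gamma^2-\varepsilon I\ \succeq\ -4\varepsilon I.\tag{12}$$

*Step 4: the estimate.* For good $\alpha$, put $f_\alpha(u)=\xi_i$ when $(u,\alpha)\in S_{u,i}$. Then $\|f_\alpha\|^2=(k-1)|U|$. Set $R_\alpha(u,v)=f_\alpha(u)^\top\pi_{uv}f_\alpha(v)$ for $u+v\in D$, and $R_\alpha(u,v)=0$ otherwise. Then

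$$R_\alpha\bullet W_B=\langle f_\alpha,\bar T_Bf_\alpha\rangle,\qquad R_\alpha\bullet W_L^2=\langle f_\alpha,\bar T_L^2f_\alpha\rangle,$$

so (12) gives

$$R_\alpha\bullet(W_B-Y)\ge-4\varepsilon(k-1)|U|.\tag{13}$$

By (11), $R_\alpha(w+L_j,w+L_{j'})$ is the inner product of the colour vectors of $(j,\alpha)$ and $(j',\alpha)$ in $H_{w,L}$. The corresponding entry of $C_\alpha-R_\alpha$ is therefore $k$ at a defect and 0 otherwise. This has two consequences. First, $C_\alpha\bullet W_B\ge R_\alpha\bullet W_B$. Second, by (7), (9) and the inequality $s(H')\le s(H)$ of Lemma 4.3,

$$C\bullet(Y\otimes E_q)\ \ge\sum_{\alpha\text{ good}}(C_\alpha-R_\alpha)\bullet Y.$$

Substitute both into (8), and use (10), (13) and $1/P\le\varepsilon$:

$$C\bullet M\ \ge\sum_{\alpha\text{ good}}R_\alpha\bullet(W_B-Y)-\frac q{8P}\cdot4(k-1)|U|\ \ge\ -5\varepsilon(k-1)m.\qquad\square$$

Theorem 4.2 has a consequence of independent interest. For the maximum cut problem, the excess of the optimum over half the total edge weight can be approximated within a logarithmic factor [9]. Triangle-free subgraphs behave differently.

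**Corollary 4.4** *For some $c'>0$, the following is NP-hard to approximate within a factor $m^{c'}$: given a graph of order $m$ with nonnegative edge weights, the amount by which its heaviest triangle-free subgraph exceeds half the total weight.*

**Proof.** Under $M_0$, a subgraph $H$ carries the fraction $\frac12-\frac1{2m}C_{H,2}\bullet M_0$ of the weight. The best relative excess is thus at least $1/(2y)$ if $F$ is 3-colourable, and at most $\kappa/2$ if $F$ is far. Since $y\le4q/\beta$, the ratio of these values is at least $\beta/(20\varepsilon)=2^{\Omega(t)}$, while $m\le2^{O(t)}$. □

## 5 From spanning cuts to all cuts

### 5.1 Placing copies of $G_0$ on lines

Theorem 4.2(b) does not control cuts on proper vertex subsets. To handle them, we overlay many blown-up copies of $G_0$ so that any choice of vertex weights is nearly uniform on a typical copy. Placing graphs on the lines of a triangle-free geometry follows Conlon [11], who builds on Dudek and Rödl [12]. The directions used below are those of Kopparty's Cayley graphs [16].

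Let $Q$ be the least power of two with $Q-1\ge12m/\kappa^2$, and let $\mathbb K$ be the field of order $Q$. Since $m$ is a power of two, $\mathbb K$ has an additive subgroup $\mathbb K_0$ of index $m$. For $\tau\in\mathbb K\setminus\{0\}$ put $d_\tau=(\tau,\tau^2,\tau^3)$. A *line* is a coset of some $\mathbb Kd_\tau$ in $\mathbb K^3$. It splits into $m$ cosets of $\mathbb K_0d_\tau$, called *cells*, each of size $R=Q/m$. Label the cells of each line bijectively by the vertices of $G_0$.

Let $G_1$ be the graph on $\mathbb K^3$ in which two points are adjacent if they lie on a common line, in cells whose labels $v,v'$ are adjacent in $G_0$. Give this edge the weight $M_0(v,v')/(R(Q-1))$. This defines a weighting $M_1$ of $G_1$.

Any three distinct vectors $d_\tau$ are linearly independent, so every clique of $G_1$ with at least two vertices lies on a line. Hence $\omega(G_1)\le2q$. For the same reason, copying a triangle-free subgraph of $G_0$ onto every line gives a triangle-free subgraph of $G_1$.

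**Lemma 5.1** *We have $M_1\succeq-\kappa I$. Suppose in addition that $F$ is far, $2\le k\le P$ and $h\ge1$. Then every $K_{k+1}$-free graph $H$ on $\mathbb K^3\times[h]$ and every $a\ge0$ satisfy*

$$a^\top\big(C_{H,k}\circ(M_1\otimes E_h)\big)a\ \ge\ -2\kappa h(k-1)\|a\|^2 .$$

**Proof.** For $z:\mathbb K^3\to\mathbb R$ and a line $\ell$, let $z_\ell\in\mathbb R^m$ list the averages of $z$ over the cells of $\ell$. Let $\Pi_\tau$ be the orthogonal projection that averages over the cells of direction $d_\tau$. Then

$$\frac R{Q-1}\sum_\ell\|z_\ell\|^2=\frac1{Q-1}\sum_\tau\|\Pi_\tau z\|^2\ \le\ \begin{cases}\|z\|^2&\text{always},\\ \kappa^2\|z\|^2/4&\text{if } z\perp\mathbf 1.\end{cases}\tag{14}$$

To prove the second bound, expand $z$ in the characters $p\mapsto(-1)^{\operatorname{Tr}(\zeta\cdot p)}$ with $\zeta\in\mathbb K^3$. The projection $\Pi_\tau$ fixes such a character if $\zeta\cdot d_\tau$ lies in the annihilator of $\mathbb K_0$ under the trace form, and kills it otherwise. This annihilator has $m$ elements. For $\zeta\ne0$, the polynomial $\tau\mapsto\zeta\cdot d_\tau$ takes each value at most three times. So a nontrivial character is fixed for at most $3m\le\kappa^2(Q-1)/4$ values of $\tau$.

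We have $z^\top M_1z=\frac R{Q-1}\sum_\ell z_\ell^\top M_0z_\ell$, $\|M_0\|=1$ and $M_1\mathbf 1=\mathbf 1$. Thus (14) gives $M_1\succeq-\kappa I$.

For the second assertion put $z(p)=\sum_{i\in[h]}a(p,i)$, so that $\|z\|^2\le h\|a\|^2$. Fix a line $\ell$. Independently for each of its cells, choose one vertex of (cell)$\,\times[h]$ with probability proportional to $a$, or arbitrarily if $a$ vanishes there. Through the labels, the chosen vertices induce a $K_{k+1}$-free graph on the vertex set of $G_0$. Let $\bar C_\ell$ be the expectation of its cut matrix, and put $\Lambda_\ell=\bar C_\ell\circ M_0$.

Theorem 4.2(b) gives $\mathbf 1^\top\Lambda_\ell\mathbf 1\ge-(k-1)\kappa m$. The absolute row sums of $\Lambda_\ell$ are at most $k-1$, so $\|\Lambda_\ell\|\le k-1$. Since $M_0$ has zero diagonal, independence shows that the expression to be bounded equals

$$\frac R{Q-1}\sum_\ell z_\ell^\top\Lambda_\ell z_\ell=\frac R{Q-1}\sum_\ell\Big[\bar z^{\,2}\,\mathbf 1^\top\Lambda_\ell\mathbf 1+(z_\ell-\bar z\mathbf 1)^\top\Lambda_\ell(z_\ell+\bar z\mathbf 1)\Big],$$

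where $\bar z$ is the mean of $z$.

There are $(Q-1)Q^2$ lines, so the first terms contribute at least $-(k-1)\kappa Q^3\bar z^{\,2}\ge-(k-1)\kappa\|z\|^2$. By Cauchy–Schwarz and (14), the second terms contribute at least

$$-(k-1)\cdot\tfrac\kappa2\|z-\bar z\mathbf 1\|\cdot\|z+\bar z\mathbf 1\|\ \ge\ -(k-1)\kappa\|z\|^2.\qquad\square$$

### 5.2 Proof of Theorem 2.1

Put $g=\lfloor\sqrt{\beta/\varepsilon}\rfloor$ and $h=gy$. Since $y\le4q/\beta$, (6) gives

$$\kappa h\le20g\varepsilon/\beta\le20/g.\tag{15}$$

Let $G_2$ be the graph on $\mathbb K^3\times[h]$ in which $(p,i)$ and $(p',i')$ are adjacent if $pp'$ is an edge of $G_1$ and $i\ne i'$. Let $G$ be the disjoint union of $G_2$ and $K_y$.

The order of $G$ is $n=hQ^3+y\le2^{O(t)}$, and the whole construction takes polynomial time. Moreover $P\ge1/\varepsilon\ge g\ge2^{\Omega(t)}$ and $n\ge g$. We can therefore fix $c>0$ such that, for all large $F$,

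$$2<n^c\le g/40\le P.$$

*The input data.* Since $\omega(G_2)\le\omega(G_1)\le2q\le y$, the component $K_y$ is a maximum clique. Since $G$ is $h$-colourable, $\theta'(G)\le h$. For $\mu\ge0$ define

$$X_\mu=\frac{(1+\mu)I+M_1\otimes(E_h-I_h)}{(1+\mu)\,hQ^3}$$

on the vertices of $G_2$, and extend it by zeros.

The eigenvalues of $M_1$ lie in $[-\kappa,1]$, and those of $E_h-I_h$ are $h-1$ and $-1$. By (15), their products are at least $-1$. So $X_\mu$ is feasible for (1), and its value is $(h+\mu)/(1+\mu)$. In particular, $X^\star=X_0$ is optimal, and

$$\theta'(G)=h=g\,\omega(G)\ge n^c\omega(G).$$

Take $\tilde X=X_\mu$ with $\mu=2\kappa h$. By (15), its value is at least $(1-40/g)h\ge(1-n^{-c})\theta'(G)$.

*If $F$ is 3-colourable, then (A) holds.* Copy the random subgraph of Theorem 4.2(a) onto every line, and pull the result back to $G_2$. Add a uniformly random balanced complete bipartite subgraph of $K_y$. This gives a random triangle-free spanning subgraph $H$ of $G$. The matrix $\bar C=\mathbb E\,C_{H,2}$ is at most $-1/(y-1)$ on every edge of $G$, and at most 1 elsewhere. If a feasible $X$ satisfies the cuts of all these graphs $H$, then

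$$0\le\bar C\bullet X\le(E-A_G)\bullet X-\frac{A_G\bullet X}{y-1}=1-\frac{E\bullet X-1}{y-1}.$$

Hence $E\bullet X\le y=\omega(G)$.

The matrices $C_{H,2}$ lie in an affine space of dimension at most $\binom m2+\binom y2$. This is less than $n$, because $m\le Q$ and $y\le1/\kappa\le Q$. By Carathéodory's theorem, $\bar C$ is a convex combination of at most $n$ of them, and the corresponding cuts suffice.

*If $F$ is far, then (B) holds.* Consider a cut (2) of order $k\le n^c\le P$. Since $\tilde X$ vanishes outside $G_2$, we may restrict $H$ and $a$ to the vertices of $G_2$. Write $C=C_{H,k}$. Its entries are at most $k-1$ and $\|M_1\|=1$, so

$$a^\top(C\circ(M_1\otimes I_h))a\le(k-1)\|a\|^2.$$

Its diagonal entries equal $k-1$. Lemma 5.1 now gives

$$(1+\mu)hQ^3\cdot a^\top(C\circ\tilde X)a\ \ge\ (k-1)\|a\|^2\,\big[(1+\mu)-2\kappa h-1\big]=0.\qquad\square$$

## 6 Conclusion and outlook

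Triangle-free copositivity cuts can remove a polynomial gap between θ′ and ω. Unless P = NP, no polynomial-time generator of cuts of order at most $n^c$, or of their cosums, can always realize even a fixed fraction of this gain.

This is a worst-case statement, and it leaves room for heuristics tailored to special graph classes. Our constant $c$ is small and has not been optimized. Proposition 3.1 shows that θ′ approximates $\theta^{\rm sp}$ within a factor $n^{1/3}$, and we do not know whether approximation within $n^{1/3-\epsilon}$ is NP-hard for every $\epsilon>0$. We also do not know whether case (A) can be achieved with a single cut, or case (B) with the equality $\theta_k=\theta'$.

## References

[1] Alon, N. (1994), "Explicit Ramsey graphs and orthonormal labelings," *Electronic Journal of Combinatorics* **1**, R12.

[2] Andrásfai, B., P. Erdős, and V.T. Sós (1974), "On the connection between chromatic number, maximal clique and minimal degree of a graph," *Discrete Mathematics* **8**, 205–218.

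[3] Arora, S., and B. Barak (2009), *Computational Complexity: A Modern Approach*. Cambridge University Press.

[4] Arora, S., L. Babai, J. Stern, and Z. Sweedyk (1997), "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences* **54**, 317–331.

[5] Baek, J., and L.F. Vargas (2026), "Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices," arXiv:2609.01010.

[6] Berman, A., M. Dür, N. Shaked-Monderer, and J. Witzel (2016), "Cutting planes for semidefinite relaxations based on triangle-free subgraphs," *Optimization Letters* **10**, 433–446.

[7] Bomze, I.M., F. Frommlet, and M. Locatelli (2010), "Copositivity cuts for improving SDP bounds on the clique number," *Mathematical Programming* **124**, 13–32. Numbering refers to the version of November 13, 2008.

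[8] Busygin, S., and D.V. Pasechnik (2006), "On NP-hardness of the clique partition–independence number gap recognition and related problems," *Discrete Mathematics* **306**, 460–463.

[9] Charikar, M., and A. Wirth (2004), "Maximizing quadratic programs: extending Grothendieck's inequality," *Proceedings of FOCS 2004*, 54–60.

[10] Chen, C., and D. Freedman (2011), "Hardness results for homology localization," *Discrete & Computational Geometry* **45**, 425–448.

[11] Conlon, D. (2017), "A sequence of triangle-free pseudorandom graphs," *Combinatorics, Probability and Computing* **26**, 195–200.

[12] Dudek, A., and V. Rödl (2011), "On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers," *Combinatorica* **31**, 39–53.

[13] DeMarco, B., and J. Kahn (2015), "Mantel's theorem for random graphs," *Random Structures & Algorithms* **47**, 59–72; arXiv:1206.1016.

[14] Dickinson, P.J.C., and L. Gijben (2014), "On the computational complexity of membership problems for the completely positive cone and its dual," *Computational Optimization and Applications* **57**, 403–415.

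[15] Feige, U., and J. Kilian (1998), "Zero knowledge and the chromatic number," *Journal of Computer and System Sciences* **57**, 187–199.

[16] Kopparty, S. (2011), "Cayley graphs," lecture notes, Rutgers University.

[17] Motzkin, T.S., and E.G. Straus (1965), "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics* **17**, 533–540.

[18] Petrank, E. (1994), "The hardness of approximation: gap location," *Computational Complexity* **4**, 133–157.

[19] Ta-Shma, A. (2017), "Explicit, almost optimal, epsilon-balanced codes," *Proceedings of STOC 2017*, 238–251.

[20] Yannakakis, M. (1981), "Edge-deletion problems," *SIAM Journal on Computing* **10**, 297–309.
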